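# Interval Selection with Binary Predictions: A Short Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Karavasilis studied online interval selection in which each interval arrives with a bit predicting whether it is optimal. For weights proportional to length and revocable acceptances, he gave an algorithm with parameter $\lambda>1$ that has consistency $\frac{3\lambda}{\lambda-1}$ and robustness $\frac{4\lambda^2+2\lambda}{\lambda-1}$. We derive both bounds, for the same algorithm and every $\lambda>1$, from one telescoping sum and one elementary covering lemma. No charges are maintained or transferred during the execution. A further application of the lemma lowers the robustness bound to $\frac{2\lambda^2}{\lambda-1}$.

We also give short proofs of his $OPT-\eta$ guarantees, where $\eta$ is the prediction error. His remaining guarantee, $(2k+1)$-robustness for unit weights and $k$ interval lengths, is false for the algorithm as stated. We show that its exact robustness is $6k-2$.

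## 1 Introduction

In online *interval selection*, intervals of the real line are presented in arbitrary order, and an algorithm tries to keep a disjoint subfamily of large total weight. Weights are *unit* if they all equal one, and *proportional* if they equal the lengths. If decisions are irrevocable, a constant competitive ratio is impossible in either case [2, 9]. This has led to the model of *revocable acceptances*, in which a new interval may displace those it overlaps, while a discarded interval is lost for good.

Karavasilis [8] equipped both models with binary predictions. We take as his main theorem the guarantee for proportional weights with revoking, which has the longest proof in that paper.

**Main Theorem** ([8, Theorems 4.10 and 4.11]). *For every $\lambda>1$, algorithm* `Revoke-Proportional` *is $\frac{3\lambda}{\lambda-1}$-consistent and $\frac{4\lambda^2+2\lambda}{\lambda-1}$-robust.*

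The original proof splits each rejected optimal interval among its conflicts and passes these charges on at every replacement. It uses two inductions with five cases in all. For consistency, it also needs refined bounds according to whether a displaced interval lies on the left of, inside, or on the right of its replacement.

Our proof uses a single number $W$. Summing the changes in the algorithm's weight gives $W\le\frac{\lambda}{\lambda-1}ALG$. A covering lemma gives $OPT\le 3W$ for accurate predictions and $OPT\le 2(2\lambda+1)W$ for arbitrary ones. The entire proof consists of Lemma 4.4, inequality (1), and Theorems 4.5 and 4.6. It is independent of the other results below, which we include to account for the rest of the guarantees in [8].

**Related work.** Table 1 compares the statements of [8] with those proved here. Without predictions, the best deterministic ratios with revoking are $2k$ for unit weights [3] and $2+\sqrt5$ for proportional weights [6, 11]. Boyar et al. [4] and Antoniadis et al. [1] study predictions with irrevocable decisions.

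| Algorithm | Stated in [8] | This paper |
|---|---|---|
| `Naive` | $ALG\ge OPT-\eta$, optimal | same |
| `Revoke-Unit` | $ALG\ge OPT-\eta$ | same |
| `Revoke-Unit` | $(2k+1)$-robust | false; exactly $6k-2$ |
| `Revoke-Proportional` | $\frac{3\lambda}{\lambda-1}$-consistent | same |
| `Revoke-Proportional` | $\frac{4\lambda^2+2\lambda}{\lambda-1}$-robust | same, and also $\frac{2\lambda^2}{\lambda-1}$ |

*Table 1: Guarantees with binary predictions.*

The closest later work is by Han [7], who determines the best consistency compatible with bounded robustness, using a different algorithm. For `Revoke-Proportional` he quotes the consistency bound from [8], and shows that the robustness is exactly $2\lambda+2$ when $\lambda\ge2$. His method jointly bounds the charges at the two ends of each replacement tree. In that range his robustness bound is sharper than ours.

Our ingredients have precedents. Bounding everything ever accepted by a multiple of the final weight is standard in preemptive matching [5, 10]. Enlarging chosen intervals to account for the others is the idea of the Vitali covering lemma. The factors $3$ and $2\lambda+1$ appear in [8] as bounds on direct charge. Our contribution is the choice of $W$ and of the covering families, which removes the inductions.

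*Structure of the paper.* Section 2 fixes notation and Section 3 treats irrevocable decisions. Section 4 treats revocable acceptances, first with unit weights and then with proportional weights.

## 2 Problem Setting, Definitions and Discussion

An instance is a finite sequence of intervals $I=[s_I,f_I)$ of length $|I|>0$. The weight $w(I)$ is $1$ or $|I|$, and $w(X)$ is the total weight of a family $X$. Two intervals *meet* if they intersect; in particular, every interval meets itself. They are in *partial conflict* if they meet and neither contains the other.

An interval is *held* while it is in the algorithm's solution, and *accepted* if it is ever held. Let $C(I)$ be the set of held intervals that meet $I$ just before $I$ is processed, and let $c(I)=w(C(I))$. With revoking, accepting $I$ displaces $C(I)$.

Fix a disjoint subfamily of maximum weight and call its members *optimal*. Its weight is $OPT$, and the weight of the algorithm's final solution is $ALG$.

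**Predictions.** Each $I$ arrives with a bit $Prd(I)$. The accurate value is $1$ for optimal intervals and $0$ for all others. An algorithm is *$\gamma$-consistent* if $OPT\le\gamma\,ALG$ whenever all bits are accurate. It is *$\zeta$-robust* if $OPT\le\zeta\,ALG$ for all bits.

**Error.** An accurate bit has $\eta(I)=0$. An optimal interval predicted $0$ has $\eta(I)=w(I)$. For a non-optimal interval predicted $1$, $\eta(I)$ is the weight of the optimal intervals meeting $I$, minus $w(I)$. This is nonnegative, since otherwise exchanging them for $I$ would improve the optimum. The total error is $\eta=\sum_I\eta(I)$.

**Observation 2.1.** *Let $R$ be a set of intervals predicted $1$. Let $Z$ be the set of optimal intervals predicted $1$ that meet no member of $R$. Then $OPT\le w(R)+w(Z)+\eta$.*

*Proof.* The optimal intervals meeting a given $I\in R$ weigh exactly $w(I)+\eta(I)$. An optimal interval $O$ predicted $0$ weighs $\eta(O)$ and is not in $R$. All remaining optimal intervals are in $Z$. ∎

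## 3 Irrevocable Acceptances

We claim no novelty in this section. Han [7, Appendix I.1] also gives a self-contained proof of Theorem 3.1 for proportional weights.

> **Algorithm 1** `Naive` [8]
>
> Accept $I$ if and only if $Prd(I)=1$ and $C(I)=\emptyset$.

**Theorem 3.1.** *For either weight function,* `Naive` *satisfies $ALG\ge OPT-\eta$.*

*Proof.* Every interval predicted $1$ meets the final solution. Apply Observation 2.1 with this solution as $R$, so that $Z=\emptyset$. ∎

The matching lower bounds of [8] can be merged by using equal lengths.

**Theorem 3.2.** *For either weight function, every deterministic irrevocable algorithm has an instance with $\eta>0$ and $ALG=OPT-\eta$.*

*Proof.* Present $I=[1,3)$ with prediction $0$. If it is rejected, stop, so that $ALG=0$ and $OPT=\eta=w(I)$. Otherwise present $[0,2)$ with prediction $1$ and $[2,4)$ with prediction $0$. Then $OPT=2w(I)$ and $ALG=\eta=w(I)$. ∎

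## 4 Revocable Acceptances

**Unit weights.** The algorithm of [8] adds a predictions rule to that of [3].

> **Algorithm 2** `Revoke-Unit` [8]
>
> When $I$ arrives, use the first rule that applies.
> 1. If $C(I)=\emptyset$, accept $I$ unmarked.
> 2. If $I\subsetneq J$ for a held $J$, accept $I$, and mark it if $J$ is marked.
> 3. If $Prd(I)=1$ and each member of $C(I)$ is unmarked and in partial conflict with $I$, accept $I$ and mark it.
> 4. Reject $I$.

Partition the accepted intervals into strictly nested *chains*: rules 1 and 3 start a chain, and rule 2 appends $I$ to the chain of $J$. Each chain is entirely marked or entirely unmarked.

Let $R$ be the set accepted by rule 3. A chain either *survives*, ending in a member of the final solution, or is *cut* when a member of $R$ displaces its last interval. Marked chains are never cut. Hence $ALG=|R|+u$, where $u$ counts the surviving unmarked chains.

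**Theorem 4.1.** `Revoke-Unit` *satisfies $ALG\ge OPT-\eta$.*

*Proof.* By Observation 2.1, it suffices to show $|Z|\le u$. Let $O\in Z$. Every marked interval lies inside a member of $R$, so $O$ meets no marked interval. As $Prd(O)=1$, it can therefore be rejected only if it contains a held interval.

Thus, accepted or not, $O$ contains a held interval just after it is processed. The chain of that interval is unmarked and continues inside $O$. It is never cut, since $O$ meets no member of $R$. So each of the disjoint intervals in $Z$ contains an unmarked member of the final solution. ∎

Theorem 4.3 of [8] asserts robustness $2k+1$ by following a single sequence of replacements. However, rule 3 can merge two such sequences, and it can also restart from the longest length. We obtain the correct constant by counting endpoints, as in [3].

**Theorem 4.2.** *On instances with at most $k$ lengths,* `Revoke-Unit` *is $(6k-2)$-robust.*

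*Proof.* Say that $O$ *covers* the left end of $J$ if $s_O\le s_J<f_O$, and the right end if $s_O<f_J\le f_O$. Each end is covered by at most one optimal interval. If $O$ meets $J$ and is not properly contained in it, then $O$ covers an end of $J$. So every optimal interval covers an end of an accepted interval: its own if it is accepted, and one of a conflict if it is rejected.

A chain has at most $k$ members, hence at most $2k$ ends. Suppose $I\in R$ cuts a chain with exactly $k$ members. Its last member $J$ has the minimum length. Any interval covering the end of $I$ that lies in $J$ therefore covers an end of $J$, and we omit that end of $I$ from the count. Net of these omissions, each cut chain contributes at most $2k-1$ ends.

Each member of $R$ cuts at most two chains, one at each end, and $|R|\le ALG$. Hence $OPT\le 2k\,ALG+2(2k-1)ALG$. ∎

**Theorem 4.3.** *For every $k\ge1$, there is an instance with $k$ lengths on which* `Revoke-Unit` *has $ALG=1$ and $OPT\ge 6k-2$.*

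*Proof.* For $k=1$, present
$$[3,7),\ [9,13),\ [0,4),\ [4,8),\ [8,12),\ [12,16),$$
all predicted $0$. The first two are accepted. The last four are disjoint and are rejected. Now $[6,10)$, predicted $1$, displaces both held intervals.

For $k\ge2$, put $m=2k-1$. Let $T(x)$ be the sequence of $k-1$ intervals $[x-r,x+r)$ with $r=m-2,m-4,\dots,1$. Present
$$[-5m,-m),\ T(-2m),\ [m,5m),\ T(2m),\ I=[-2m,2m),\ T(0),$$
with only $I$ predicted $1$. All are accepted, and only $[-1,1)$ remains.

The $3k-1$ intervals other than $I$ have $6k-2$ distinct odd endpoints. Immediately after each of these intervals, insert $[e-1,e+1)$, predicted $0$, for both of its endpoints $e$. The inserted intervals are pairwise disjoint and are all rejected. They introduce no new length. ∎

We do not settle whether some other algorithm combines $OPT-\eta$ with robustness $2k+1$.

**Proportional weights.** We now prove the Main Theorem. From here on, $w(I)=|I|$.

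> **Algorithm 3** `Revoke-Proportional` [8], with parameter $\lambda>1$
>
> When $I$ arrives, use the first rule that applies.
> 1. *Main rule.* If $w(I)\ge\lambda\,c(I)$, accept $I$.
> 2. *Predictions rule.* If $Prd(I)=1$, all members of $C(I)$ are predicted $0$, and $w(I)\ge c(I)$, accept $I$.
> 3. Reject $I$.

**Lemma 4.4.** *Let $X$ be a finite family of intervals, with a margin $r(J)\ge0$ for each $J\in X$. Suppose that for every optimal $O$, the margins of the members of $X$ meeting $O$ sum to at least $|O|$. Then*
$$OPT\le\sum_{J\in X}\bigl(|J|+2r(J)\bigr).$$

*Proof.* Let $J^*$ be $J$ extended by $r(J)$ on both sides. If $O$ meets $J$, then either $O\subseteq J^*$ or $O$ contains one of the two extensions. So $|O\cap J^*|\ge\min\{|O|,r(J)\}$, and the hypothesis gives $|O|\le\sum_{J\in X}|O\cap J^*|$. Summing over the disjoint optimal intervals yields $OPT\le\sum_{J\in X}|J^*|$. ∎

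Let $M$ and $P$ be the sets of intervals ever accepted by the main rule and by the predictions rule, respectively. Note that *every accepted interval predicted $0$ belongs to $M$.*

Accepting $I$ changes the held weight by the *gain* $g(I)=w(I)-c(I)$, so the gains sum to $ALG$. We have $g(I)\ge(1-\frac1\lambda)w(I)$ on $M$ and $g(I)\ge0$ on $P$. Therefore
$$W:=w(M)+\sum_{I\in P}g(I)\ \le\ \frac{\lambda}{\lambda-1}\,ALG.\tag{1}$$

**Theorem 4.5.** `Revoke-Proportional` *has consistency at most $\frac{3\lambda}{\lambda-1}$.*

*Proof.* Let $X$ consist of $M$ together with a subinterval of length $g(I)$ from each $I\in P$. Its total length is $W$. Put $r(J)=|J|$.

An optimal $O\in M$ satisfies the hypothesis of Lemma 4.4 because it meets itself. Consider any other optimal $O$. The predictions are accurate, so $O$ is predicted $1$ and all members of $C(O)$ are predicted $0$. In particular, $C(O)\subseteq M$. If $O$ is rejected, then $w(O)<c(O)$, and $C(O)$ supplies enough margin. If $O\in P$, then $C(O)$ and the subinterval of $O$ supply $c(O)+g(O)=w(O)$.

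The lemma gives $OPT\le3W$, and (1) completes the proof. ∎

**Theorem 4.6.** `Revoke-Proportional` *has robustness at most $\frac{4\lambda^2+2\lambda}{\lambda-1}$.*

*Proof.* Every optimal $O$ is accepted or satisfies $w(O)<\lambda\,c(O)$. So Lemma 4.4 applies to $X=M\cup P$ with $r(J)=\lambda|J|$, and gives $OPT\le(2\lambda+1)\,w(M\cup P)$.

The sets $C(I)$ for $I\in P$ lie in $M$, since their members are predicted $0$. They are pairwise disjoint, since no interval is displaced twice. Thus $w(P)=\sum_{I\in P}\bigl(c(I)+g(I)\bigr)\le W$, and
$$w(M\cup P)\le 2W\le\frac{2\lambda}{\lambda-1}\,ALG.\tag{2}$$
Multiplying by $2\lambda+1$ gives the claim. ∎

This proves the Main Theorem. A coarser family $X$ reduces the robustness bound by more than half. Grouping accepted intervals into connected hulls also appears in Han's analysis [7].

**Theorem 4.7.** *For every $\lambda>1$,* `Revoke-Proportional` *has robustness at most $\frac{2\lambda^2}{\lambda-1}$.*

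*Proof.* Let $X$ be the set of connected components of the union of all accepted intervals. For $K\in X$, let $r(K)$ be $\lambda$ times the weight of the final solution inside $K$.

An accepted interval lies in the same component as those it displaces, and its gain is nonnegative. So the weight held inside $K$ never decreases, and is always at most $r(K)/\lambda$.

An accepted optimal interval therefore has length at most the margin of its component. For a rejected optimal $O$, the margins of the components meeting $O$ sum to at least $\lambda\,c(O)>w(O)$. By Lemma 4.4 and (2),
$$OPT\le w(M\cup P)+2\lambda\,ALG\le\frac{2\lambda^2}{\lambda-1}\,ALG.\qquad∎$$

For $\lambda\ge2$, this exceeds Han's exact value $2\lambda+2$ by $\frac{2}{\lambda-1}$.

## References

[1] A. Antoniadis, A. Shahheidar, G. Shahkarami, and A. Soltani. A switching framework for online interval scheduling with predictions. *AAAI*, 2026. arXiv:2511.16194.

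[2] U. T. Bachmann, M. M. Halldórsson, and H. Shachnai. Online selection of intervals and $t$-intervals. *Information and Computation* 233, 2013.

[3] A. Borodin and C. Karavasilis. Any-order online interval selection. *WAOA*, 175–189, 2023. arXiv:2303.06127.

[4] J. Boyar, L. M. Favrholdt, S. Kamali, and K. S. Larsen. Online interval scheduling with predictions. *Journal of Computer and System Sciences* 160, 103795, 2026.

[5] J. Feigenbaum, S. Kannan, A. McGregor, S. Suri, and J. Zhang. On graph problems in a semi-streaming model. *Theoretical Computer Science* 348, 2005.

[6] J. A. Garay, I. S. Gopal, S. Kutten, Y. Mansour, and M. Yung. Efficient on-line call control algorithms. *Journal of Algorithms* 23(1), 180–194, 1997.

[7] Z. Han. Online interval selection with binary predictions: optimal consistency and a continuous robustness tradeoff. arXiv:2610.37361, 2026.

[8] C. Karavasilis. Interval selection with binary predictions. arXiv:2502.10314; *IJCAI*, 8527–8535, 2025. Algorithms and theorem numbers are cited from the arXiv version.

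[9] R. J. Lipton and A. Tomkins. Online interval scheduling. *SODA*, 1994.

[10] A. McGregor. Finding graph matchings in data streams. *APPROX-RANDOM*, 2005.

[11] A. Tomkins. Lower bounds for two call control problems. *Information Processing Letters* 56, 1995.
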